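# The Price of Being Agnostic: Minimax Rates for Federated Learning with Class Imbalance

Claude

*Autonomous unpublished manuscript*

## Abstract

A federation can try to protect a rare class without identifying it, by asking its clients to have equal losses (Shen et al., 2022). We determine how much protection finite data allow. Each of $N$ clients holds $m$ samples from a mixture of $C$ classes, and the learner is told neither the proportions nor the class of any sample. For **every** matrix of proportions, every $N$, every $m\ge2$ and every model complexity, we find the minimax excess worst-class loss over the best client-equalized model, up to universal constants. One estimator attains the optimal rate of every minority class simultaneously. The lower bound holds even if the proportions are revealed up to a shuffle of the clients. Two samples per client can drive the excess loss to zero, while one sample never can. Constraining the empirical client losses directly is inconsistent for every fixed $m$. We also give a reweighting algorithm that uses polynomially many oracle calls and is optimal up to the square root of a logarithm.

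## 1 Introduction

A model with small average loss may fail on a rare class. The usual remedies reweight or resample that class, so they require knowing which samples belong to it. In Federated Learning (FL), class counts may be private. When the class is a disease subtype or a demographic group, membership may never have been recorded.

Shen et al. (2022) proposed to use heterogeneity instead. Clients hold the classes in different proportions, so a model that treats the clients equally should treat the classes equally. Their algorithm, CLIMB, minimizes the average loss subject to one constraint per client. They justify the idea by a population calculation for two classes and by experiments. Their theorems concern duality and optimization, and do not bound the loss of a class.

With finite data there is an obstacle. Each empirical client loss has noise of order $m^{-1/2}$, however many clients participate, and a rare class may move the client losses by much less. It is therefore unclear which federations can protect a class, and what they pay for not knowing it.

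**Contribution.** Our answer has three parts.

1. **Optimal Rate for Every Federation.** Let $\pi_i$ be the class proportions of client $i$, and let there be at most $e^d$ models. For $m\ge2$, the minimax excess loss on a minority class $c$ is, up to universal constants,
$$\omega_c=\max\Big\{v_c:\ v\in[-1,1]^C,\ \sum_{i=1}^N\psi\big(\sqrt m\,\langle\pi_i,v\rangle\big)\le d\Big\},\tag{1}$$
where
$$\psi(x)=x^2\min\{1,\gamma e^{x^2}\},\qquad \gamma=\min\{1/2,\sqrt{d/N}\}.$$
No condition is placed on the proportions, and no logarithm or dependence on $C$ is hidden.

2. **Problem Formulation.** We attain (1) by replacing the $N$ client constraints with one pooled constraint. It uses only loss values and the numbers $N,m,d$.

3. **Oracle Algorithm.** When $d\ge C$, a method with signed client weights attains (1) within a factor $O(\sqrt{\log(e+N/d)})$. Its guarantee holds for the returned randomized model, with no convexity assumption on the loss.

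## 2 Related Works

**Equalizing Losses across Clients.** Mohri et al. (2019) control the loss on convex mixtures of clients, but a class generally lies outside their convex hull. Krueger et al. (2021) extrapolate beyond the hull using negative weights or a variance penalty. Malekmohammadi & Yu (2024) study variance penalties in FL and revisit the two-class example of Shen et al. at the population level. Generalization bounds for constrained learning (Chamon et al., 2023; Barthakur & Chamon, 2025) depend on the sample size of each constraint. They do not vanish when $m$ is fixed.

**Hidden Classes.** Hashimoto et al. (2018) protect all sufficiently large subpopulations, which gives a more conservative benchmark. Mutual contamination methods recover classes from mixtures under irreducibility conditions (Blanchard et al., 2016; Katz-Samuels et al., 2019). The anchor condition in Proposition 3.1 comes from that literature and from topic models (Arora et al., 2012). Learning from label proportions assumes that the proportions are observed (Scott & Zhang, 2020).

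**Detection across Many Streams.** Our constraint combines the mixture statistic of Xie & Siegmund (2013) with betting on bounded means (Waudby-Smith & Ramdas, 2024). The two branches of $\psi$ reflect the dense and sparse regimes of signal detection (Baraud, 2002; Cai & Wu, 2014; Collier et al., 2017). Han & Niles-Weed (2024) study shuffled product measures, and we use their bound for $m=1$. Our algorithm combines Frank–Wolfe steps (Jaggi, 2013) with sample splitting as in Angrist & Krueger (1995). Its objective is convex up to statistical error, a phenomenon exploited by Loh & Wainwright (2012).

**Comparison with Previous Works.** To our knowledge, no earlier work gives matching bounds for learning with hidden classes and an arbitrary unknown proportion matrix. Our main theorems do not require the classes to be identifiable. Unlike a detection bound, our lower bound applies to every learned classifier, including improper and randomized ones.

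## 3 Federated Learning with a Pooled Loss Constraint

Let $Q_1,\dots,Q_C$, with $C\ge2$, be unknown distributions on a space $\mathcal Z$. Client $i$ has distribution $P_i=\sum_c\pi_{ic}Q_c$ and holds $z_{i1},\dots,z_{im}\sim P_i$. All samples are independent. The matrix $\Pi$ with rows $\pi_i$ is fixed and unknown. Write $p=\frac1N\sum_i\pi_i$, and call $c$ a *minority class* if $p_c\le1/2$.

For a model $\theta\in\Theta$ with loss $\ell(\theta,z)$, put
$$g_c(\theta)=\mathbb E_{Q_c}\ell(\theta,z),\qquad f_i(\theta)=\langle\pi_i,g(\theta)\rangle,\qquad \bar f(\theta)=\frac1N\sum_if_i(\theta).$$
Let $\hat f(\theta)$ be the average loss over all $Nm$ samples, and let $r=\sqrt{d/(Nm)}$. We call $\theta$ *balanced* if $\frac1N\sum_i(f_i(\theta)-\bar f(\theta))^2\le r^2$. Our benchmark is
$$P^*=\min\{\bar f(\theta):\theta\text{ is balanced}\}.$$
It is at most $P_0^*$, the value of the population problem of Shen et al. with zero tolerance.

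**Motivating Example.** Suppose half the clients hold only class 1 and the rest only class 2. Model $\theta_1$ has a fair Bernoulli loss on both classes. Model $\theta_2$ has constant losses $\frac12+\delta$ and $\frac12-2\delta$ on the two classes, where $\delta=1/(8\sqrt m)$. Thus $\theta_1$ is exactly equalized and has the smaller worst-class loss.

Fix $m$ and let $N\to\infty$. With probability tending to one, some client has empirical loss 1 under $\theta_1$. The empirical variance across clients under $\theta_1$ tends to $1/(4m)>9\delta^2/4$. So $\theta_2$ has the smaller empirical mean, maximum, maximum excess over the mean, and variance. The empirical constrained problem never selects $\theta_1$, whatever its tolerance. Neither does worst-client minimization or a variance penalty.

### 3.1 Constrained Formulation

Let $\rho$ be the probability measure on $[-\frac12,\frac12]$ with density proportional to $e^{-m\lambda^2}$. For $t\in[0,1]$, define
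$$W_i(\theta,t)=\int\prod_{j=1}^m\big(1+\lambda(\ell(\theta,z_{ij})-t)\big)\,d\rho(\lambda),\qquad S(\theta,t)=\sum_{i=1}^N\log\big(1-\gamma+\gamma W_i(\theta,t)\big).$$
If $f_i(\theta)=t$, then $\mathbb EW_i=1$ regardless of the variance of the loss. This removes the bias seen in the example. With $t(\theta)=r\lfloor\hat f(\theta)/r\rfloor$, our estimator solves
$$\min_{\theta\in\Theta}\ \hat f(\theta)\qquad\text{s.t.}\quad S(\theta,t(\theta))\le8d.\tag{PFL}$$

### 3.2 Algorithm Construction

We do not claim that (PFL) is easy to solve. Algorithm 1 uses a simpler statistic and an oracle for signed weighted loss minimization, analogous to the oracle of CLIMB.

Extend all losses linearly to distributions $q$ on $\Theta$. Each client forms two disjoint batches of size $m_0=\lfloor m/2\rfloor$, with average losses $\hat f_i^{(1)}$ and $\hat f_i^{(2)}$. Set $\tau=\sqrt{\log(e+N/d)}$. At level $t$, define
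$$a_i(q)=\sqrt{m_0}\,(\hat f_i^{(1)}(q)-t),\qquad b_i(q)=\sqrt{m_0}\,(\hat f_i^{(2)}(q)-t),$$
$$\Phi_t(q)=\sum_i\big[\gamma a_i(q)b_i(q)+(|a_i(q)|-\tau)_+^2\big].$$

**Algorithm 1 (Cross-weighted balancing).** Let $T=\lceil Nm/d\rceil$. For $t\in r\mathbb Z\cap[0,1]$, in increasing order:

1. Choose any $q_0$.
2. For $s=0,\dots,T-1$:
   - **Weights.** At $q_s$, client $i$ computes $w_i=\gamma b_i+2\,\mathrm{sign}(a_i)(|a_i|-\tau)_+$ and $w_i'=\gamma a_i$.
   - **Oracle.** Find $\theta_s\in\arg\min_\theta\sum_i\big[w_i\hat f_i^{(1)}(\theta)+w_i'\hat f_i^{(2)}(\theta)\big]$.
   - **Update.** Set $q_{s+1}=(1-\eta_s)q_s+\eta_s\delta_{\theta_s}$, where $\eta_s=2/(s+2)$.
3. If $\Phi_t(q_T)\le66d$, return $\hat q=q_T$ and stop.

**Remark 3.1.** The weights are computed locally. Outside the oracle, the server needs only the sum $\Phi_t$, which can be obtained by secure aggregation.

### 3.3 Theoretical Guarantees

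Throughout, $K$ denotes a universal constant whose value may change. We have not optimized the constants, and the one in Theorem 3.1 is very large. Proofs are in Appendix A.

**Assumption 3.1.** *The loss takes values in $[0,1]$, and $|\Theta|\le e^d$ for an integer $d\ge1$.*

**Assumption 3.2.** *A balanced model exists.*

An infinite family can be replaced by a sup-norm $r$-net of its loss functions. The net point nearest an exactly equalized model is balanced, so $P^*\le P_0^*+r$. We return to Assumption 3.2 in Proposition 3.1.

**Theorem 3.1 (Upper Bound).** *Let $m\ge2$. Under Assumptions 3.1 and 3.2, with probability at least $1-e^{-2d}$, problem (PFL) is feasible and every solution $\hat\theta$ satisfies*
$$\bar f(\hat\theta)\le P^*+4r,\qquad g_c(\hat\theta)\le P^*+K\omega_c\quad\text{for every class }c.$$

**Theorem 3.2 (Matching Lower Bound).** *Fix any $\Pi$, $d\ge1$, $m\ge2$ and minority class $c$. There are $2^d$ binary classifiers and a family of instances $(Q_1,\dots,Q_C)$ with the following properties under the 0–1 loss.*

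*(i) In each instance, one of these classifiers has error $1/4$ on every class. No classifier has smaller worst-class error.*

*(ii) For every learner, possibly improper, randomized and given $\Pi$, there are an instance and an assignment of the rows of $\Pi$ to the clients such that*
$$\Pr\big(\text{error on class }c\ \ge\ 1/4+\omega_c/K\big)\ge1/3.$$

*If $N\le4d$, this holds even when the assignment is revealed. If $m=1$, (i) and (ii) hold with $\omega_c$ replaced by $1$, for every $N$ and $\Pi$.*

Let $\omega=\max_c\omega_c$. Lemma A.1 shows that some minority class has $\omega_c\ge\omega/5$. Hence, for $m\ge2$, **the minimax excess worst-class loss at confidence $3/4$ is of order $\omega$ for every federation.**

**Remark 3.2.** The upper bound applies whether the classes are target labels or hidden groups. The lower bound concerns learners that cannot read the class. It also covers target labels if the learner sees only loss values and outputs a distribution on $\Theta$. To see this, append the class to each input of the hard instance. Let a model predict that class exactly when the corresponding binary classifier is correct.

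Define $P^*_{\rm mix}$ as $P^*$, but over balanced distributions on $\Theta$.

**Theorem 3.3 (Oracle Efficiency).** *Suppose Assumption 3.1 holds, $m\ge2$, $d\ge C$, and a balanced distribution on $\Theta$ exists. Algorithm 1 makes $O(1+(Nm/d)^{3/2})$ oracle calls. With probability at least $1-e^{-2d}$, it returns $\hat q$ such that*
$$g_c(\hat q)\le P^*_{\rm mix}+124\,\tau\,\omega_c\quad\text{for every class }c.$$

The next result gives two situations in which our benchmark is as good as the optimum of a learner that knows the classes. The second needs no balanced model: we add a nonnegative trainable term to the loss and equalize the sum.

**Proposition 3.1 (The Class-Aware Optimum).**

*(i) If the game $\min_q\max_cg_c(q)$ has an optimal prior on classes with full support, then $P^*_{\rm mix}\le\min_q\max_cg_c(q)$.*

*(ii) Let $\Theta$ be finite, $\ell\in[0,1]$ and $m\ge2$. Suppose a known finite family $\mathcal A$ contains unknown disjoint sets $A_1,\dots,A_C$ with $Q_c(A_c)\ge\beta$ and $Q_{c'}(A_c)=0$ for $c'\ne c$, where $\beta>0$ is known. Take $d=\lceil\log|\Theta|+C\log(|\mathcal A|(1+\sqrt{Nm}))\rceil$. Then (PFL), applied to an enlarged loss family, gives with probability at least $1-e^{-2d}$*
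$$g_c(\hat\theta)\le\min_\theta\max_{c'}g_{c'}(\theta)+K\omega_c/\beta\quad\text{for every }c.$$

In the setting of Shen et al., the condition in (ii) always holds with $A_c=\{y=c\}$ and $\beta=1$.

## 4 Rates under Standard Heterogeneity

Consider the configuration of Shen et al., where $\pi_i=\alpha\mathbf 1/C+(1-\alpha)e_{c_i}$ and $0\le\alpha<1$. Let $k=\min_c|\{i:c_i=c\}|\ge1$.

**Corollary 4.1.** *For $m\ge2$, the minimax excess worst-class loss is, up to universal constants,*
$$\min\left\{1,\ \frac1{1-\alpha}\sqrt{\frac d{km}+\frac1m\log\Big(1+\frac{\sqrt{Nd}}k\Big)}\right\}.$$

**Severe Imbalance.** At $\alpha=0$, the rarest class has $km$ samples, so the usual rate with class labels is $\sqrt{d/(km)}$. Being agnostic costs only a constant factor when $k\log(1+\sqrt{Nd}/k)=O(d)$.

**Level of Heterogeneity.** The rate scales as $1/(1-\alpha)$, and is best when every client holds one class. This is also where Shen et al. report their largest gains.

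**Many Small Clients.** If $k\ge\sqrt{Nd}$, the rate is $(Nd)^{1/4}/((1-\alpha)\sqrt{km})$, capped at 1. With $\alpha,m,d$ and $k/N$ fixed, it is of order $N^{-1/4}$.

**Protection without Identification.** Take $C=m=2$, $k=N/10$ and $1-\alpha=(d/N)^{1/8}\to0$. The excess loss tends to zero. Yet exchanging a minority client with a majority client changes the law of the entire dataset by at most $4(1-\alpha)$ in total variation. Even an observer of the raw data cannot tell the two apart.

## Conclusion

Formula (1) determines how well any federation can protect a class through its clients alone. The result assumes bounded losses, equal local sample sizes, and class distributions shared across clients. It remains open whether an oracle-efficient method can remove the factor $\tau$ and the condition $d\ge C$.

## A Proofs

### A.1 Properties of the Rate

Write $\Psi(v)=\sum_i\psi(\sqrt m\langle\pi_i,v\rangle)$. Call $v$ *admissible* if it is feasible in (1). The function $\psi$ is even and increasing in $|x|$. It satisfies
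$$\gamma x^2\le\psi(x)\le x^2,\qquad \psi(x/L)\le\psi(x)/L^2\quad(L\ge1).\tag{2}$$

**Lemma A.1.**

*(i) We have $\omega_c\ge\min\{1,r\}$. If $v\in[-1,1]^C$ and $\Psi(v/L)\le Ad$ with $L,A\ge1$, then $|v_c|\le L\sqrt A\,\omega_c$.*

*(ii) If $p_c\le1/2$, there is $u\in[-1,1]^C$ with $\langle p,u\rangle=0$, $\Psi(u)\le d/64$ and $u_c\ge\omega_c/96$.*

*(iii) Some minority class has $\omega_c\ge\omega/5$.*

**Proof.** (i) By (2), both $\min\{1,r\}\mathbf 1$ and $\pm v/(L\sqrt A)$ are admissible.

For the other parts, let $v$ be admissible with $v_c=\omega_c$. Put $\bar v=\langle p,v\rangle$, $x_i=\sqrt m\langle\pi_i,v\rangle$ and $\bar x=\sqrt m\,\bar v$. We first show that $\bar v\mathbf 1/2$ is admissible. By (2), $\gamma N\bar x^2\le\gamma\sum_ix_i^2\le d$. If $\gamma=1/2$, then $N\psi(\bar x/2)\le N\bar x^2/4\le d$. Otherwise $\bar x^2\le\gamma\le1$, so $N\psi(\bar x/2)\le eN\gamma\bar x^2/4\le d$.

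(ii) If $\bar v\le\omega_c/2$, take $u'=(v-\bar v\mathbf 1)/3$. Then $u_c'\ge\omega_c/6$. Also $\Psi(u')\le2d$, because $|x_i-\bar x|/3\le\max\{|x_i|,|\bar x|/2\}$.

If $\bar v>\omega_c/2$, take $u'=(\bar v/2)(e_c-p_c\mathbf 1)$. Then $u_c'\ge\omega_c/8$. Also $\Psi(u')\le d$, because $|\langle\pi_i,u'\rangle|\le\bar v/2$. In both cases $u=u'/12$ works.

(iii) Suppose $p_c>1/2$, and let $\omega'=\max_{c'\ne c}\omega_{c'}$. Then
$$p_c\omega_c=\bar v-\sum_{c'\ne c}p_{c'}v_{c'}\le2\omega'+\omega'/2,$$
so $\omega_c\le5\omega'$. ∎

### A.2 Proof of Theorem 3.1

**Lemma A.2.** *Let $m\ge2$, and let $Y_1,\dots,Y_m$ be i.i.d. in $[-1,1]$ with mean $\Delta$. Put $x=\sqrt m\Delta$, $W=\int\prod_j(1+\lambda Y_j)\,d\rho$ and $M=1-\gamma+\gamma W$. There are universal constants $K_0,\kappa>0$ such that*
$$\mathbb EM\le e^{x^2/4},\qquad \mathbb EM^{-1}\le\exp\big(K_0\gamma^2-\kappa\,\psi(x/36)\big).$$

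**Proof.** The measure $\rho$ is $\mathcal N(0,1/(2m))$ conditioned on $|\lambda|\le1/2$. This conditioning lowers the mean of any increasing function of $|\lambda|$. Therefore
$$\mathbb EW=\int(1+\lambda\Delta)^m\,d\rho\le\int\cosh(m\lambda\Delta)\,d\rho\le e^{x^2/4},$$
which gives the first claim. For the second we use
$$(1+y)^{-1}\le1-y+2y^2\qquad(y\ge-1/2).\tag{3}$$

*Case $|x|\le36$.* The odd moments of $\rho$ vanish. Also $m\int\lambda^2d\rho$ is at least the second moment of $\mathcal N(0,1/2)$ conditioned on $[-\frac12,\frac12]$. Since $\binom m2\ge m^2/4$, there is a universal $\kappa_1>0$ with
$$\mathbb EW\ge1+\binom m2\Delta^2\int\lambda^2d\rho\ge1+\kappa_1x^2.$$
Next, $\mathbb E(1+\lambda Y_1)(1+\lambda'Y_1)\le\exp\big((\lambda+\lambda')\Delta+(\lambda^2+\lambda'^2)/2\big)$. Hence
$$\mathbb E(W-1)^2\le\mathbb EW^2\le\Big(\int\cosh(m\lambda\Delta)e^{m\lambda^2/2}d\rho\Big)^2\le2e^{x^2}.$$
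Apply (3) with $y=\gamma(W-1)$ to get $\mathbb EM^{-1}\le1-\kappa_1\gamma x^2+K_0\gamma^2$. In this range $\psi(x/36)\le\gamma x^2$, which proves the claim.

*Case $|x|>36$.* By symmetry, assume $\Delta>0$. For $\lambda\in I=[\Delta/20,\Delta/10]$, inequality (3) gives
$$\mathbb E(1+\lambda Y_1)^{-1}\le1-\lambda\Delta+2\lambda^2\le e^{-0.045\Delta^2}.$$
Moreover, $\rho(I)\ge\frac{x}{20\sqrt\pi}e^{-x^2/100}\ge e^{-x^2/100}$. Restrict the integral defining $W$ to $I$ and apply Jensen's inequality. This yields
$$\mathbb EW^{-1}\le\rho(I)^{-1}e^{-0.045x^2}\le e^{-y},\qquad y:=x^2/32.$$
Now $M^{-1}=F(W^{-1})$, where $F(s)=s/((1-\gamma)s+\gamma)$ is increasing and concave. Thus $\mathbb EM^{-1}\le(1-\gamma+\gamma e^y)^{-1}$. Finally,
$$\log(1-\gamma+\gamma e^y)=\int_0^y\frac{\gamma e^s\,ds}{1-\gamma+\gamma e^s}\ge\frac y4\min\{1,\gamma e^{y/2}\}=\frac12\psi(x/8).$$
Take $\kappa=\min\{\kappa_1,1/2\}$. ∎

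**Proof of Theorem 3.1.** Let $\theta^*$ attain $P^*$. For each $\theta$, let $G(\theta)$ consist of the points of $r\mathbb Z\cap[0,1]$ within $3r$ of $\bar f(\theta)$. This set is deterministic and has at most seven elements. Consider three events.

(a) For all $\theta$, $|\hat f(\theta)-\bar f(\theta)|\le2r$. By Hoeffding's inequality, this fails with probability at most $2e^{-7d}$. It implies $t(\theta)\in G(\theta)$.

(b) For all $t\in G(\theta^*)$, $S(\theta^*,t)\le8d$. For such $t$, balance gives $m\sum_i(f_i(\theta^*)-t)^2\le10d$. Lemma A.2 and independence give $\mathbb Ee^{S(\theta^*,t)}\le e^{2.5d}$. By Markov's inequality, (b) fails with probability at most $7e^{-5.5d}$.

(c) For all $\theta$ and $t\in G(\theta)$,
$$S(\theta,t)\ge\kappa\,\Psi\big((g(\theta)-t\mathbf 1)/36\big)-(K_0+6)d.$$
Here we use $f_i(\theta)-t=\langle\pi_i,g(\theta)-t\mathbf 1\rangle$ and $N\gamma^2\le d$. Lemma A.2 and Markov's inequality for $e^{-S}$ bound each failure probability by $e^{-6d}$. So (c) fails with probability at most $7e^{-5d}$.

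The total failure probability is at most $16e^{-5d}\le e^{-2d}$. Suppose all three events hold. Then $\theta^*$ is feasible, so
$$t(\hat\theta)\le\hat f(\hat\theta)\le\hat f(\theta^*)\le P^*+2r.$$
By (a), $\bar f(\hat\theta)\le P^*+4r$. By (c) and feasibility, $\Psi\big((g(\hat\theta)-t(\hat\theta)\mathbf 1)/36\big)\le Kd$. Lemma A.1(i) now gives $g_c(\hat\theta)\le P^*+2r+K\omega_c$. If $r\le1$, then $r\le\omega_c$. If $r>1$, then $\omega_c=1$ and the class bound is trivial. ∎

### A.3 Proof of Theorem 3.2

**Step 1: The instances.** Take $u$ from Lemma A.1(ii). Let $\mathcal Z=\{0,\dots,d\}\times\{\pm1\}$. Define a reference distribution by $R(0,+1)=1/2$ and $R(j,\pm1)=1/(4d)$ for $j\ge1$. For $\sigma\in\{\pm1\}^d$, set
$$\varphi_\sigma(0,y)=-\tfrac12,\qquad\varphi_\sigma(j,y)=\mathbb 1\{y=\sigma_j\}\ \ (j\ge1),\qquad Q_{c'}^\sigma=(1+u_{c'}\varphi_\sigma)R.$$
We have $\mathbb E_R\varphi_\sigma=0$ and $\mathbb E_R\varphi_\sigma^2=3/8$. In particular, each $Q^\sigma_{c'}$ is a probability measure.

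The classifiers are $h_\sigma(0)=+1$ and $h_\sigma(j)=\sigma_j$. In instance $\sigma$, the classifier $h_\sigma$ has error $1/4$ on every class.

Consider any randomized classifier, with mean prediction $\hat h_j\in[-1,1]$ at $j$. Its error on class $c$ is at least
$$\frac14+\frac{u_c}4\,\mathsf H,\qquad \mathsf H=\frac1d\sum_{j=1}^d\frac{1-\sigma_j\hat h_j}2.\tag{4}$$
Since $u_c\ge0$, this proves (i).

**Step 2: The information in the data.** Let $\mathbb M_\sigma$ be the law of the data when the rows of $\Pi$ are assigned uniformly at random. We claim that
$$\mathrm{KL}(\mathbb M_\sigma\,\|\,R^{\otimes Nm})\le B:=d/64.\tag{5}$$
Put $x_i=\sqrt m\langle\pi_i,u\rangle$, so that $\sum_ix_i=0$. Row $i$ has distribution $(1+x_i\varphi_\sigma/\sqrt m)R$. Since $\mathrm{KL}\le\chi^2$ for each sample, its $m$ samples have divergence at most $\frac38x_i^2$ from $R^{\otimes m}$.

Split the rows into $H=\{i:\gamma e^{x_i^2}\ge1\}$ and its complement $L$, and let $n=|L|$. From $\Psi(u)\le B$,
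$$\sum_{i\in H}x_i^2\le B,\qquad\sum_{i\in L}x_i^2e^{x_i^2}\le B/\gamma.\tag{6}$$
If $\gamma=1/2$, then $\sum_ix_i^2\le2B$ by (2). The same holds if $n<N/2$, since every $|x_i|$ in $L$ is smaller than every $|x_i|$ in $H$. In either case (5) holds for each fixed assignment, and hence for their mixture.

Now suppose $\gamma^2=d/N$ and $n\ge N/2$. By convexity of KL, we may condition on the positions of the rows in $H$. These rows contribute at most $3B/8$.

The rows in $L$ remain uniformly shuffled. We bound their contribution by $\log(1+\chi^2)$. Since $\mathbb E_R(1+s\varphi_\sigma)(1+s'\varphi_\sigma)=1+\frac38ss'$, a uniform permutation $J$ of $L$ satisfies
$$1+\chi^2=\mathbb E_J\prod_{i\in L}\Big(1+\frac{3x_ix_{J(i)}}{8m}\Big)^m\le\mathbb E_J\prod_{i\in L}e^{3x_ix_{J(i)}/8}.$$

The coordinates of a uniformly permuted vector are negatively associated (Joag-Dev & Proschan, 1983). In particular, take nonnegative functions of distinct coordinates, all increasing or all decreasing. The mean of their product is at most the product of their means.

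Separate the factors with $x_i\ge0$ from those with $x_i<0$ by Cauchy–Schwarz, and apply this fact to each group. We get
$$\log(1+\chi^2)\le\frac12\sum_{i\in L}\log\Big(\frac1n\sum_{j\in L}e^{3x_ix_j/4}\Big)\le\frac1{2n}\sum_{i,j\in L}\big(e^{3x_ix_j/4}-1\big).$$
Using $e^s-1\le s+s^2e^{|s|}/2$ and $|x_ix_j|\le x_i^2+x_j^2$, this is at most
$$\frac1{2n}\Big(\sum_{i\in L}x_i\Big)^2+\frac1{2n}\Big(\sum_{i\in L}x_i^2e^{x_i^2}\Big)^2.$$
By centering, $(\sum_Lx_i)^2=(\sum_Hx_i)^2\le(N-n)B\le nB$. So the first term is at most $B/2$. By (6), the second is at most $B^2/(N\gamma^2)=B/64$. Since $\frac38+\frac12+\frac1{64}<1$, claim (5) follows.

**Step 3: From information to error.** Draw $\sigma$ uniformly, and let $Z=\sum_j\sigma_j\hat h_j$ for the learner's output. If the data came from $R^{\otimes Nm}$, then $\hat h$ would be independent of $\sigma$, giving $\mathbb Ee^{Z/4}\le e^{d/32}$. The Donsker–Varadhan inequality and (5) therefore show that, under the true law,
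$$\mathbb EZ\le4\,(d/64+d/32)\le d/4.$$
Thus $\mathbb E\mathsf H\ge3/8$. Since $\mathsf H\le1$, it follows that $\Pr(\mathsf H\ge1/16)\ge1/3$. This also holds for some fixed $\sigma$ and assignment. On that event, (4) gives excess error at least $u_c/64\ge\omega_c/6144$.

If $N\le4d$, then $\gamma=1/2$. In that case (5) holds for each fixed assignment, so the assignment may be revealed.

**Step 4: One sample per client.** For $m=1$, take $u=(e_c-p_c\mathbf 1)/12$, so that $u_c\ge1/24$. The client distributions average to $R$ and have pairwise $\chi^2$ divergences at most $1/144$.

Han & Niles-Weed (2024, Theorem 1.2(3)) imply the following. If $P_1,\dots,P_N$ have pairwise $\chi^2$ divergences at most $D$, their uniformly shuffled product $\mathbb M$ satisfies
$$1+\chi^2\Big(\mathbb M\,\Big\|\,\big(\tfrac1N\textstyle\sum_iP_i\big)^{\otimes N}\Big)\le(1+D)^{1+D}.$$
With $D=1/144$, this gives (5). Steps 1 and 3 then apply unchanged. ∎

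### A.4 Proof of Theorem 3.3

Let $V$ be the column space of $\Pi$. It contains $\mathbf 1$ and has dimension at most $d$. Put $x(q)=\sqrt{m_0}(f_i(q)-t)_i\in V$, and write $a=x+\xi$ and $b=x+\zeta$. The noise vectors $\xi,\zeta$ do not depend on $t$.

Let $D(y)$ be the Euclidean distance from $y$ to $[-\tau,\tau]^N$. It is convex and 1-Lipschitz, and $\Phi_t=\gamma\langle a,b\rangle+D(a)^2$.

**Step 1: Uniform bounds.** We show that, with probability at least $1-e^{-2d}$, all $q,q'$ satisfy
$$\|\mathrm{proj}_V\xi(q)\|,\ \|\mathrm{proj}_V\zeta(q)\|\le4\sqrt d,\qquad\gamma|\langle\xi(q),\zeta(q')\rangle|\le2d,\qquad D(\xi(q))^2\le8d.\tag{7}$$
By convexity and bilinearity, it suffices to treat point masses. For fixed $\theta,\theta'$, all coordinates of $\xi(\theta)$ and $\zeta(\theta')$ are independent. Each coordinate $X$ satisfies $\mathbb Ee^{sX}\le e^{s^2/8}$. Gaussian integration then gives $\mathbb Ee^{sX^2}\le(1-s/2)^{-1/2}$ for $0\le s<2$.

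- The unit sphere of $V$ has a $1/2$-net of size at most $5^d$. So the first bound fails with probability at most $2e^d5^de^{-8d}\le2e^{-5d}$.
- We have $\mathbb Ee^{\pm4\gamma\xi_i\zeta_i}\le(1-\gamma^2)^{-1/2}\le e^{\gamma^2}$. So the second fails with probability at most $2e^{2d}e^{d-8d}=2e^{-5d}$.
- We have $\mathbb Ee^{(|\xi_i|-\tau)_+^2}\le1+e^{-\tau^2}\mathbb Ee^{\xi_i^2}\le1+2d/N$. So the third fails with probability at most $e^de^{2d-8d}=e^{-5d}$.

These sum to at most $e^{-2d}$. Assume (7) from now on.

**Step 2: The algorithm stops.** Let $q^*$ attain $P^*_{\rm mix}$, and consider the level $t=r\lfloor P^*_{\rm mix}/r\rfloor$. Then $\|x(q^*)\|^2\le2m_0Nr^2\le d$. By (7),
$$\Phi_t(q^*)\le\gamma(d+8d)+2d+(1+\sqrt8)^2d\le22d.$$
For any $q$, put $y=x(q^*)-x(q)\in V$. Again by (7),
$$\gamma\langle a(q^*)-a(q),\,b(q^*)-b(q)\rangle\ge\gamma\|y\|^2-16\gamma\sqrt d\,\|y\|-8d\ge-40d.$$
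The left side is the exact remainder in the first-order expansion of $\gamma\langle a,b\rangle$. Since $D^2$ is convex,
$$\langle\nabla\Phi_t(q),q^*-q\rangle\le\Phi_t(q^*)-\Phi_t(q)+40d\le62d-\Phi_t(q).$$

The oracle minimizes this directional derivative over all distributions. A step of size $\eta$ moves each $a_i$ and $b_i$ by at most $\eta\sqrt{m_0}$. Its second-order remainder is therefore at most $(1+\gamma)\eta^2Nm_0\le\eta^2Nm$. So $E_s=\Phi_t(q_s)-62d$ satisfies
$$E_{s+1}\le(1-\eta_s)E_s+\eta_s^2Nm.$$
Since $\eta_0=1$, induction gives $E_s\le4Nm/(s+2)$ for $s\ge1$. Hence $\Phi_t(q_T)\le66d$, and the algorithm stops at some level $\hat t\le P^*_{\rm mix}$.

**Step 3: The output is accurate.** At the output, (7) gives $\gamma\langle a,b\rangle\ge\gamma\|x\|^2/2-18d$. Therefore $\gamma\|x\|^2/2+D(a)^2\le84d$. Since $x=a-\xi$,
$$\sum_i(|x_i|-2\tau)_+^2\le\big(D(a)+D(\xi)\big)^2\le144d.$$
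Considering $|y|\le4\tau$ and $|y|>4\tau$ separately shows that
$$\psi(y/(4\tau))\le\gamma y^2+(|y|-2\tau)_+^2.$$
As $m\le3m_0$ and $4\sqrt3\le7$, we obtain $\Psi\big((g(\hat q)-\hat t\mathbf 1)/(7\tau)\big)\le312d$. Lemma A.1(i) gives $g_c(\hat q)\le\hat t+124\tau\omega_c$. There are at most $1+1/r$ levels, each with $\lceil r^{-2}\rceil$ oracle calls. ∎

### A.5 Proof of Proposition 3.1

(i) By complementary slackness, a minimax distribution has the same loss on every class in the support of an optimal prior. With full support, it has that loss on every client and is balanced.

(ii) If $r>1$, the claim is trivial. Otherwise consider the losses
$$\tilde\ell=\frac{\ell(\theta,\cdot)+\sum_cs_c\mathbb 1_{B_c}}{1+1/\beta},$$
where the $B_c\in\mathcal A$ are disjoint and $s_c\in(r/\beta)\mathbb Z\cap[0,1/\beta]$. They take values in $[0,1]$. Since $1/r\le\sqrt{Nm}$, there are at most $e^d$ of them.

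Let $\theta^\circ$ attain $t^\circ=\min_\theta\max_cg_c(\theta)$. Choosing $B_c=A_c$ and $s_c=(t^\circ-g_c(\theta^\circ))/Q_c(A_c)$ gives loss $t^\circ/(1+1/\beta)$ on every class. Rounding each $s_c$ down to the grid lowers $\tilde\ell$ by at most $r$. The rounded loss is thus balanced, with mean at most $t^\circ/(1+1/\beta)$. Apply Theorem 3.1 and use $\ell\le(1+1/\beta)\tilde\ell$. ∎

### A.6 Proof of Corollary 4.1

Let $x_*>0$ solve $\psi(x_*)=d/k$, and put $s=\min\{1,x_*/((1-\alpha)\sqrt m)\}$. We show that $\omega\asymp s$.

Let $v$ be admissible, and put $\mu=\frac1C\sum_cv_c$. Every class is assigned to at least $k$ clients, so $|\alpha\mu+(1-\alpha)v_c|\le x_*/\sqrt m$ for all $c$. Averaging over $c$ gives $|\mu|\le x_*/\sqrt m$. Hence $\omega\le2s$.

Conversely, let class 1 be assigned to exactly $k$ clients, so that $p_1\le1/2$. For $v=s(e_1-p_1\mathbf 1)$,
$$\langle\pi_i,v\rangle=s(1-\alpha)\big(\mathbb 1\{c_i=1\}-k/N\big).$$
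By (2), $\Psi(v)\le(k+k^2/N)\psi(x_*)\le2d$. Lemma A.1(i) gives $\omega\ge s/(2\sqrt2)$.

Finally, the inverse of $y\mapsto ye^y$ on $[0,\infty)$ is comparable to $\log(1+\cdot)$. Thus
$$x_*^2\asymp\frac dk+\log\Big(1+\frac d{k\gamma}\Big).$$
If $\gamma=\sqrt{d/N}$, this is the stated expression. If $\gamma=1/2$, both this logarithm and the stated one are at most $2d/k$. Theorems 3.1 and 3.2, with Lemma A.1(iii), complete the proof. ∎
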